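# Depth as Information: Local Minimax Inference on Location for Log-Concave Shapes and Separated Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that halfspace depth $D$ determines how accurately a multivariate location can be estimated under an unknown log-concave shape. The relevant quantity is the *depth information*
$$\Lambda_n(P)=n\int_{\{D\ge 1/n\}}(\nabla\log D)(\nabla\log D)'\,dP .$$
For every log-concave $P$ on $\mathbb R^d$, symmetric or not, and every $n\ge n_0(d)$, the matrix $\Lambda_n(P)^{-1}$ gives the local minimax accuracy for a two-sample shift, in every direction and up to factors that depend on $d$ only. The same holds for the center of a symmetric log-concave distribution. One affine-equivariant procedure attains all these bounds, and its confidence regions are valid under any absolutely continuous shape. By localizing depth, we also obtain matching bounds, for large $n$, for the center of a symmetric finite mixture of log-concave distributions with disjoint compact supports. The lower bound does not require this separation.

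*Keywords and phrases:* Adaptive estimation, central symmetry, halfspace depth, local depth, log-concavity, multimodality.

## 1 INTRODUCTION

Halfspace depth (Tukey, 1975) measures how central a point is with respect to a distribution. It has long been used for inference on location, for instance in the two-sample tests of Li and Liu (2004). Paindaveine and Van Bever (2013) localized depth to cope with multimodal and non-convexly supported distributions. They stressed that centrality and density are different notions. They also characterized a center of symmetry as a point that is maximally central at all locality levels, and built tests that pool these levels.

This leaves a basic question open. How much information about location does each level of depth carry, and can a depth-based procedure extract all of it? For smooth densities, the benchmark is Fisher information, which can be attained without knowing the shape (Stone, 1975; Bickel, 1982). For distributions with edges, such as uniform distributions and their mixtures, Fisher information is infinite and does not tell which rate is attainable.

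Recent work addresses this for symmetric distributions on the line. Compton and Valiant (2025) attain the known-shape (Hellinger two-point) rate, up to logarithmic factors, for mixtures of symmetric log-concave densities with a common center. Wang and Gao (2026) attain it up to constants for symmetric log-concave densities, through dyadic quantile gaps. In that univariate case, we add nothing to their result.

The purpose of this paper is to treat all log-concave shapes in any dimension, with or without symmetry. The known-shape rate is then out of reach in general. The correct benchmark is obtained from Fisher's formula by *replacing log-density with log-depth and discarding the points of depth below $1/n$*. We prove matching upper and lower bounds for each distribution and each direction, with no logarithmic loss. The upper bound also holds for densities within a constant factor of a log-concave one. For separated symmetric mixtures, the bounds hold with depth computed within each cluster.

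We borrow several tools. The local geometry follows the theory of Macbeath regions (Ewald et al., 1970; Bárány and Larman, 1988); Nagy et al. (2019) survey the links between depth and convex geometry. Related cap covering and doubling results for log-concave measures are in Pafis (2026) and Giannopoulos and Pafis (2026); we prove the versions we need. Learning a convex loss from the data is in the spirit of Feng et al. (2024). Our confidence regions use the convex hull device of Kuchibhotla et al. (2024).

Section 2 gives two examples. Section 3 defines depth information and sample depth scores. Section 4 treats the two-sample problem, and Section 5 treats centers of symmetry and multimodality. Section 6 states the limits of the results. All proofs are in the Appendix.

## 2 MOTIVATING EXAMPLES

The rates below are the local minimax rates of Sections 4 and 5. They are computed at the end of the Appendix.

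### 2.1 Round and flat edges

For the density proportional to $(1-|x|^2)^\gamma$ on the unit ball of $\mathbb R^d$, the rate is
$$n^{-(d+3)/(2d+2+4\gamma)}\ \ (0\le\gamma<1),\qquad (n\log n)^{-1/2}\ \ (\gamma=1),\qquad n^{-1/2}\ \ (\gamma>1).$$
For $\gamma<1$, the known-shape rate is $n^{-1/(1+\gamma)}$. Not knowing the shape therefore costs a power of $n$ as soon as $d\ge2$. For $\gamma=0$, the exponent is the one known for estimating the volume of a convex body (Gayraud, 1997; Baldin and Reiß, 2016). For the uniform distribution on a polytope, the same procedure attains the rate $1/n$.

### 2.2 A bimodal distribution

Consider the uniform distribution on $\{x\in\mathbb R^2:|x|\le1,\ |x_1|\ge1/2\}$. The rate for its center is $1/n$ in the first coordinate and $n^{-5/6}$ in the second. The faster rate comes from the two straight edges. These lie inside the convex hull of the support, and localizing depth exposes them.

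## 3 FROM DEPTH TO DEPTH INFORMATION

### 3.1 Depth information

The halfspace depth $D(y,P)$ is the infimum of $P[H]$ over the closed halfspaces $H$ that contain $y$. We write $R_\alpha(P)=\{y:D(y,P)\ge\alpha\}$. We call $P$ *log-concave* if it has a log-concave density on $\mathbb R^d$. Then $-\log D(\cdot,P)$ is convex, hence differentiable almost everywhere on its domain. Matrices are compared in the positive semidefinite order.

**Definition 3.1** *For $P$ log-concave and real $n\ge64$, the* depth information *is*
$$\Lambda_n(P)=n\int_{R_{1/n}(P)}\nabla\log D(y,P)\,\nabla\log D(y,P)'\,dP(y).$$
*The* local model *$\mathcal Q_n(P)$ consists of the distributions $P[\,\cdot\,|S]$ with $S$ closed, convex and containing $R_{1/n}(P)$.*

In the local model, the shape is thus known, up to normalization, wherever depth is at least $1/n$.

**Theorem 3.1** *There are $c,C,n_0>0$, depending on $d$ only, such that the following hold for every log-concave $P$.*

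*(i) $\Lambda_n(P)$ is positive definite, increases with $n$, and satisfies $\Lambda_{2n}(P)\le C\Lambda_n(P)$.*

*(ii) If $n\ge n_0$ and $Q\in\mathcal Q_n(P)$, then $\Lambda_n(Q)\ge c\Lambda_n(P)$.*

*(iii) If the square root of the density has a square-integrable weak gradient, and $\mathcal I$ is the Fisher information for location, then $c\,\mathcal I\le\lim_n\Lambda_n(P)/n\le C\,\mathcal I$.*

The proofs rest on a local reading of depth. Lemma A.1 implies that $D(y,P)$ is, up to constants, the largest probability of a symmetric convex neighborhood of $y$ within which $y$ has conditional depth at least $1/(2e^2)$. Lemma A.2 shows that depth information adds up the squared inverse widths of such neighborhoods.

### 3.2 Sample depth scores

Let $W_1,\dots,W_N$ be in general position, and fix an integer $k$ with $d<k\le N/2$. For an affine function $A$, let $A_{(1)}\ge\dots\ge A_{(N)}$ be the ordered values $A(W_i)$.

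**Definition 3.2** *The function $A$ is* feasible *if $A_{(j)}\le\log(N/j)$ for $k\le j\le N$. It is* admissible *if, moreover, equality holds for some $j\ge2k$. We let $\hat\rho$ be the supremum of the admissible functions, and call $\hat s=\nabla\hat\rho$ the* sample depth score.

The function $\hat\rho$ is a convexified version of minus the log of sample depth. The zero function is admissible, and every admissible function takes values in $[0,\log N]$ at $k+1$ of the data points. The admissible set is therefore a nonempty finite union of polytopes. Hence $\hat\rho$ is a maximum of finitely many affine functions.

## 4 THE TWO-SAMPLE PROBLEM

We observe two independent samples of size $n$. The first has an absolutely continuous distribution $G$. The second has distribution $G+\Delta$, the translate of $G$ by $\Delta\in\mathbb R^d$.

### 4.1 The procedure

Split the data into $B$ blocks, each with $2N$ observations from each sample, where $N=\lfloor n/(2B)\rfloor$. Within a block, write $W_i,X_i$ ($i\le N$) for the observations from the first sample and $\tilde W_i,Y_i$ for those from the second. Compute $\hat\rho$ from the $W_i$'s, and let $\hat\Delta$ minimize
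$$\delta\mapsto\frac1N\sum_{i=1}^N\big\{\hat\rho(Y_i-\delta)+\delta'\hat s(X_i)\big\}.\tag{4.1}$$
This equates the average depth scores of the two samples. The criterion is convex, piecewise affine and bounded below, so that it has a minimizer. We take the one closest to $\bar Y-\bar X$ in the Mahalanobis metric of the $W_i$'s.

Exchanging the two samples gives an estimator $\check\Delta$ of $-\Delta$. The block estimator is $(\hat\Delta-\check\Delta)/2$. Finally, $\hat{\mathcal C}$ is the convex hull of the $B$ block estimators. The construction is affine-equivariant.

**Theorem 4.1** *Fix $\eta\in(0,1)$ and $\Gamma\ge1$. There are $B,k,n_0,C$, depending on $(d,\eta,\Gamma)$ only, such that the following hold for $n\ge n_0$.*

*(i) For every absolutely continuous $G$, the region $\hat{\mathcal C}$ contains $\Delta$ with probability at least $1-\eta$.*

*(ii) If $\Gamma^{-1}P\le G\le\Gamma P$ for some log-concave $P$, then, with probability at least $1-\eta$,*
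$$(\delta-\Delta)'\Lambda_n(P)(\delta-\Delta)\le C\quad\text{for all }\delta\in\hat{\mathcal C}.$$

The procedure does not use $P$. Part (ii) covers, for instance, any density bounded away from zero and infinity on a convex body, whatever its number of modes.

### 4.2 Optimality

**Theorem 4.2** *Let $P$ be log-concave and $n\ge64$. There is a prior $\Pi$ on $\mathcal Q_n(P)$ such that, for all $w\in\mathbb R^d$, the total variation distance between*
$$\int Q^{n}\otimes Q^{n}\,d\Pi(Q)\quad\text{and}\quad\int (Q-w/2)^{n}\otimes(Q+w/2)^{n}\,d\Pi(Q)$$
*is at most $C(w'\Lambda_n(P)w)^{1/2}$, where $C$ depends on $d$ only.*

For $a\in\mathbb R^d$, define the *local minimax accuracy* $\varepsilon_n(a,P)$ as follows. It is the infimum of the $\varepsilon$'s for which some estimator of $a'\Delta$ has error at most $\varepsilon$ with probability at least $3/4$, for all $\Delta$ and all translates $G$ of members of $\mathcal Q_n(P)$.

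**Corollary 4.1** *There are $c,C,n_0>0$, depending on $d$ only, such that for all log-concave $P$, all $n\ge n_0$ and all $a$,*
$$c\,\big(a'\Lambda_n(P)^{-1}a\big)^{1/2}\le\varepsilon_n(a,P)\le C\,\big(a'\Lambda_n(P)^{-1}a\big)^{1/2}.\tag{4.2}$$
*The upper bound is attained by one estimator of $\Delta$, which depends neither on $P$ nor on $a$.*

## 5 CENTERS OF SYMMETRY AND MULTIMODALITY

We now observe a single sample of size $n$ from a distribution that is centrally symmetric about $\theta$.

**Definition 5.1** *A* symmetric mixture *with center $\theta$ is a distribution $P=\sum_{l=1}^m\pi_lP_l$ with log-concave components, together with an involution $l\mapsto\bar l$ such that $\pi_{\bar l}=\pi_l>0$ and $P_{\bar l}$ is the reflection of $P_l$ about $\theta$. It is* separated *if the $P_l$'s have pairwise disjoint compact supports. When $n\pi_l\ge64$ for all $l$, we set*
$$\Lambda_n(P)=\sum_{l=1}^m\Lambda_{n\pi_l}(P_l).$$
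*The local model $\mathcal Q_n^{\rm sym}(P)$ consists of the probability measures proportional to $\sum_l\pi_lP_l[\,\cdot\cap S_l]$, where $S_l\supset R_{1/(n\pi_l)}(P_l)$ is closed and convex and $S_{\bar l}=2\theta-S_l$.*

The components need not be symmetric. For $m=1$, this is a symmetric log-concave distribution. When components overlap, the definitions refer to the given representation.

**Theorem 5.1** *Let $P$ be a symmetric mixture, separated or not, with $n\pi_l\ge64$ for all $l$. There is a prior $\Pi$ on $\mathcal Q^{\rm sym}_n(P)$ such that, for all $w$, the total variation distance between $\int Q^n\,d\Pi$ and $\int(Q+w)^n\,d\Pi$ is at most $C(w'\Lambda_n(P)w)^{1/2}$, where $C$ depends on $d$ only. This remains true if the component labels are observed.*

If $X$ is symmetric about $\theta$, then $X$ has the law of $-X+2\theta$. So we may split the sample in halves, change the sign of the first half, and use $\hat{\mathcal C}/2$. We call this the *global region*. By Theorem 4.1(i), it yields a finite-sample test of symmetry about any specified center, valid for all absolutely continuous distributions.

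For mixtures, we use the depth-based neighborhoods of Paindaveine and Van Bever (2013, 2015). Let $G^{(n)}_x$ be the empirical distribution of $X_1,\dots,X_n,2x-X_1,\dots,2x-X_n$. The *local region* is obtained as follows.

1. Join $X_i$ and $X_j$ whenever $D(X_j,G^{(n)}_{X_i})\ge\frac12-(\log n)^{-1/2}$. Call the connected components clusters, and let $\hat m$ be their number.
2. Reflect each cluster mean about the overall mean. Pair the cluster with the one whose mean is closest to this reflection, in the sample Mahalanobis metric.
3. For each pair of distinct clusters, truncate both to the smaller size, keeping the first observations. Change the sign of one and use it as the first sample to compute $\hat{\mathcal C}/2$. For a cluster paired with itself, compute the global region. Use the parameters $\eta/(4\hat m)$ and $\Gamma^2$.
4. Intersect these regions. If any step is undefined, return $\mathbb R^d$.

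**Theorem 5.2** *Fix $\eta\in(0,1)$ and $\Gamma\ge1$. Let $P$ be a symmetric mixture with center $\theta$. Let the sampling distribution $G$ be symmetric about $\theta$, with $\Gamma^{-1}Q\le G\le\Gamma Q$ for some $Q\in\mathcal Q^{\rm sym}_n(P)$. Assume one of the following.*

*(i) $m=1$, $n\ge n_0(d,\eta,\Gamma)$, and the global region is used with parameters $\eta/2$ and $\Gamma$.*

*(ii) $P$ is separated, $n\ge n_0(P,\eta,\Gamma)$, and the local region is used.*

*Then, with probability at least $1-\eta$, the region contains $\theta$ and lies in $\{x:(x-\theta)'\Lambda_n(P)(x-\theta)\le C\}$, where $C$ depends on $(d,m,\eta,\Gamma)$ only.*

Consequently, in both cases, (4.2) holds for the estimation of $a'\theta$ over the translates of $\mathcal Q_n^{\rm sym}(P)$, with constants that depend on $(d,m)$ only.

## 6 FINAL COMMENTS

The results concern orders of magnitude at a fixed dimension and confidence level. We do not optimize the constants, and we make no claim about computational cost.

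The localization in Section 5 conditions on a chain of depth-based neighborhoods. It therefore differs from the local depth of Paindaveine and Van Bever (2013), which conditions on a single neighborhood. For general overlapping mixtures, we prove only the lower bound, and it need not be sharp there.

## A Appendix

Positive constants $c,C$ may change from line to line. They depend on $d$ only, and also on $\kappa$ or $\Gamma$ when these are present. We write $\asymp$ for equality up to such factors.

We use that marginals and univariate survival functions of log-concave distributions are log-concave. We also use two standard facts (Lovász and Vempala, 2007; Kim and Samworth, 2016).

- **(F1)** A log-concave density $g$ with mean zero and identity covariance satisfies $c\,\mathbb I[|z|\le c]\le g(z)\le Ce^{-c|z|}$.
- **(F2)** The mean of a log-concave distribution has halfspace depth at least $1/e$.

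### A.1 Local geometry

Let $P$ have density $f=e^{-V}$, with $V$ convex and finite exactly on an open set $\Omega$. Write $D=D(\cdot,P)$, $R_\alpha=R_\alpha(P)$ and $\varphi=-\log D$. The function $D$ is continuous, at most $1/2$, positive exactly on $\Omega$, and vanishes at infinity.

For $y\in\Omega$, choose a halfspace $H(y)=\{z:u'z\ge u'y\}$ with probability $D(y)$. Let $A_y$ be the tangent at $y$ to the convex function $z\mapsto-\log P[u'X\ge u'z]$. Then
$$A_y\le\varphi,\quad A_y(y)=\varphi(y),\quad H(y)=\{A_y\ge\varphi(y)\},\quad P[A_y\ge s]\le e^{-s}\ \ \forall s.\tag{A.1}$$

Let $\|\cdot\|_y$ be the gauge of the symmetric convex set $\mathcal M_y=\{v:V(y\pm v)\le V(y)+1\}$, and let $\mathcal B_y(r)=\{z:\|z-y\|_y<r\}$. By convexity, $|V(y+v)-V(y)|\le\|v\|_y$ when $\|v\|_y<1$.

If $r=\|z-y\|_y<1/2$ and $\|v\|_y<1-2r$, then $V(z\pm v)\le V(y)+1-r\le V(z)+1$. Hence $\|\cdot\|_z\le\|\cdot\|_y/(1-2r)$. Applying this in both directions gives
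$$\tfrac12\|\cdot\|_y\le\|\cdot\|_z\le2\|\cdot\|_y\qquad\text{for }z\in\mathcal B_y(1/8).\tag{A.2}$$

**Lemma A.1** *(i) $D(y)\asymp f(y)\mathrm{Vol}(\mathcal M_y)$ for $y\in\Omega$.*

*(ii) Let $H$ be a closed halfspace and $y\in H\cap\Omega$, with $P[H]\le\kappa D(y)$. Then, for $z\in H$,*
$$f(z)\le Cf(y)e^{-c\|z-y\|_y}\qquad\text{and}\qquad D(z)\le CD(y)\{f(z)/f(y)\}^{1/2}.$$

*(iii) If, moreover, $z\in H$ and $P[H]\le\kappa D(z)$, then $y$ and $z$ are* comparable, *that is, $\|z-y\|_y\le C$, $f(z)\asymp f(y)$ and $\|\cdot\|_z\asymp\|\cdot\|_y$.*

**Proof.** (i) A halfspace containing $y$ contains at least half of $\mathcal B_y(1)$, where $f\ge f(y)/e$. This gives the lower bound on $D(y)$.

For the upper bound, let $\ell=A_y-\varphi(y)$, and let $q$ be the density of $\ell(X)$ divided by $D(y)$. Then $q$ is log-concave, $q(0)=1$, and $q$ has integral at least $1$ on each half-line. A tangent to $\log q$ at zero must therefore have slope in $[-1,1]$, so that $q(s)\le e^{|s|}$. If $q(1/2)<1/e$, then $q(s)\le e^{-2s}$ for $s\ge1/2$, and $\int_0^\infty q\le\sqrt e-1+1/(2e)<1$, a contradiction. The same holds at $-1/2$. Thus $e^{-1}\le q\le\sqrt e$ on $[-1/2,1/2]$. This settles the case $d=1$.

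For $d\ge2$, let $\Sigma=\{|\ell|\le1/2\}$, so that $P[\Sigma]\asymp D(y)$. By affine invariance, assume that the density $g$ of $P[\,\cdot\,|\Sigma]$ has mean zero and identity covariance. Under $g$, the variance of $\ell$ is of order one, hence $|\nabla\ell|\asymp1$. The integral of $g$ over each section $\{\ell=s\}$, $|s|\le1/4$, is then of order one. By the upper bound in (F1), the sections $s=\pm1/4$ contain points $z_\pm$ with $|z_\pm|\le C$ and $g(z_\pm)\ge c$.

The restriction of $g$ to $\{\ell=0\}$ has barycenter $y$. This is Dupin's classical observation: for $v\perp u$, the derivative of $\epsilon\mapsto P[(u+\epsilon v)'(X-y)\ge0]$ at its minimizer $0$ equals $\int_{\{\ell=0\}}v'(z-y)f(z)\,dz$, by dominated convergence.

This restriction is bounded by $Ce^{-c|z|}$ and has integral of order one. Hence $|y|\le C$, and its covariance is of the order of the identity. By (F1) in dimension $d-1$, we have $g\ge c$ on a $(d-1)$-dimensional ball of radius $c$ about $y$. The convex hull of this ball and $z_\pm$ contains a $d$-dimensional ball of radius $c$ about $y$, on which $g\asymp1$. By convexity of $V$, the set $\mathcal M_y$ contains a ball of radius $c$. Therefore $f(y)\mathrm{Vol}(\mathcal M_y)\ge cP[\Sigma]\ge cD(y)$.

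(ii) Suppose that $z\in H$ and $f(z)\ge f(y)/e$. Then $f\ge f(y)/e$ on the convex hull of $z$ and $\mathcal B_y(1)\cap H$, whose volume is at least $c\|z-y\|_y\mathrm{Vol}(\mathcal M_y)$. By (i), $\|z-y\|_y<C_0$ for some constant $C_0$. Convexity then gives $V(z)\ge V(y)+\|z-y\|_y/C_0$ for all $z\in H$ with $\|z-y\|_y\ge C_0$. It also gives $V(z)\ge V(y)-\|z-y\|_y$ everywhere. The first bound follows.

For $z\in H\cap\Omega$, at least half of $\mathcal B_z(1)$ lies in $H$, so that
$$\sqrt{f(z)}\,\mathrm{Vol}(\mathcal M_z)\le C\int_H\sqrt f\le C\sqrt{f(y)}\,\mathrm{Vol}(\mathcal M_y).$$
With (i), this is the second bound.

(iii) Since $D(z)\ge D(y)/\kappa$, part (ii) gives $f(z)\ge cf(y)$, and then $\|z-y\|_y\le C$. If $v\in\mathcal M_z$, one of $z\pm v$ lies in $H$ and has density at least $cf(y)$. Hence $\|v\|_y\le C$. Exchanging $y$ and $z$ completes the proof. □

By (A.2) and Lemma A.1(i), $|\varphi-\varphi(y)|\le C$ on $\mathcal B_y(1/8)$. Since $\varphi$ is convex, it follows that
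$$\varphi\text{ is }C\text{-Lipschitz for }\|\cdot\|_y\text{ on }\mathcal B_y(1/16),\qquad|v'\nabla A_y|\le C\|v\|_y.\tag{A.3}$$
Also, $P[\mathcal B_y(r)]\asymp r^dD(y)$ for $r\le1$. Set
$$I_\alpha(v)=\int_{R_\alpha}\|v\|_y^2\,dP(y),\qquad J_\alpha(v)=\int_{R_\alpha}(v'\nabla\varphi)^2\,dP,$$
so that $v'\Lambda_n(P)v=nJ_{1/n}(v)$.

**Lemma A.2** *(i) For $\alpha\le1/8$, we have $I_{\alpha/2}\le CI_\alpha$ and $P[R_\alpha]\ge c$, and $\alpha\|v\|_y^2\le CI_\alpha(v)$ for all $y\in R_\alpha$.*

*(ii) For $\alpha\le1/64$, we have $J_\alpha\asymp I_\alpha$.*

**Proof.** Let $r>0$ be a small constant. We use the following averaging argument. Suppose that $F_1,F_2\ge0$, and that each $y$ in a set $E$ has a comparable point $z$ with
$$F_1(y)D(y)\le C\int_{\mathcal B_z(r)}F_2\,dP.$$
Then $\int_EF_1\,dP\le C\int F_2\,dP$. Indeed, every $x\in\mathcal B_z(r)$ is comparable with $y$. For fixed $x$, the integral of $1/D$ with respect to $P$ over the points comparable with $x$ is at most $C$, by Lemma A.1(i). Fubini's theorem gives the claim.

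(i) Let $\bar y$ be the mean of $P$, and let $\alpha/2\le D(y)<\alpha$. By (F2), the segment $[\bar y,y]$ contains a point $z$ with $D(z)=2\alpha$, and $\bar y\notin H(z)$. Hence $y\in H(z)$, so that $y$ and $z$ are comparable. By (A.3), $\mathcal B_z(r)\subset R_\alpha$. Averaging gives $I_{\alpha/2}\le CI_\alpha$. The other two claims follow from $\mathcal B_{\bar y}(r)\subset R_{1/8}$ and from $\mathcal B_y(r)\subset R_{\alpha/2}$ for $y\in R_\alpha$.

(ii) By (A.3), $J_\alpha\le CI_\alpha$. Conversely, let $y\in R_{8\alpha}$ and $v\ne0$. Choose the sign of $v$ so that the ray $\{y+sv:s\ge0\}$ lies in $H(y)$. Take $z=y+sv$ on it with $\varphi(z)=\varphi(y)+1$. Then $z$ is comparable with $y$, and in particular $s\|v\|_y\le C$.

For $x\in\mathcal B_z(r)$, (A.3) gives $x\in R_\alpha$ and $\varphi(x)-\varphi(x-sv)\ge1/2$. By convexity, $v'\nabla\varphi(x)\ge1/(2s)\ge c\|v\|_y$. Averaging gives $I_{8\alpha}\le CJ_\alpha$, and (i) completes the proof. □

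**Proof of Theorem 3.1(i)–(ii).** Part (i) follows from Lemma A.2.

For (ii), let $Q=P[\,\cdot\,|S]$ and $D(y)\ge C_0/n$, with $C_0$ a large constant. Then $\mathcal B_y(1/8)\subset R_{1/n}\subset S$, so that $D(y,Q)\ge cD(y)\ge1/n$. At such points, passing from $P$ to $Q$ increases both the density and the local norm. Hence $I_{1/n}$, computed under $Q$, is at least $I_{C_0/n}$, computed under $P$. Lemma A.2 gives the result. □

### A.2 Sample depth scores

Let the $W_i$'s be i.i.d. from $G$, with $\Gamma^{-1}P\le G\le\Gamma P$, and let $G^{(N)}$ be their empirical distribution. We first record three deterministic facts.

**(S1)** *If $A$ is feasible, then $\hat\rho\ge\min(A,L)$, where $L=\log(N/(2k))$.*

The functions $(1-t)A+tL$, $0\le t\le1$, satisfy the constraints with $j\le2k$. At the smallest $t$ for which some constraint with $j\ge2k$ is an equality, the function is admissible. Such a $t$ exists, as $t=1$ shows.

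**(S2)** *If $D(y,G^{(N)})=j/N$ with $j\ge k$, then $\hat\rho(y)\le\log(N/j)$.*

Indeed, $A(y)\le A_{(j)}$ for every affine $A$.

**(S3)** *Let $A$ be admissible with $A(z)=\hat\rho(z)$. Let $j$ be its largest equality index and $\lambda=\log(N/j)$. Then $A(z)\ge\lambda$. Moreover, $\{A>\lambda\}$ contains fewer than $j$ observations, and $\{\lambda\le A\le\lambda+1\}$ contains at least $j/2\ge k$ of them.*

If $A(z)<\lambda$, then $(1-t)A+t\lambda$ would be admissible for small $t>0$, and larger at $z$. The counts follow from $A_{(j)}=\lambda$ and $A_{(\lceil j/2\rceil)}\le\lambda+\log2$.

**Lemma A.3** *There are $K\ge2$ and a sequence $\epsilon_k\to0$, depending on $(d,\Gamma)$ only, such that $\mathbb P[|\hat\rho(y)-\varphi(y)|>K]\le\epsilon_k$ whenever $D(y)\ge Kk/N$.*

**Proof.** Let $A=A_y-\log(2\Gamma)$. By (A.1), $G[A\ge\log(N/j)]\le j/(2N)$. By Chernoff's bound, $A$ is feasible except with probability at most $\sum_{j\ge k}(e/4)^{j/2}$. Then (S1) gives $\hat\rho(y)\ge\varphi(y)-\log(2\Gamma)$.

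The ball $\mathcal B_y(1)$ contains a parallelotope centered at $y$ with volume at least $c\mathrm{Vol}(\mathcal M_y)$. Each of its $2^d$ orthants has $G$-probability at least $cD(y)$, and every halfspace containing $y$ contains one of them. Hence $D(y,G^{(N)})\ge cD(y)/2$, except with probability at most $2^de^{-ck}$. For $K$ large, (S2) applies and gives the upper bound. □

**Lemma A.4** *If $k\ge k_0(d)$ and $k/N\le1/64$, then $\mathbb E\int(v'\hat s)^2\,dP\le CI_{k/N}(v)$ for all $v$, where $C$ does not depend on $k$.*

**Proof.** Let $z\in\Omega$ be a point at which $\hat s(z)$ exists and is nonzero. Take $A,j,\lambda$ as in (S3), so that $\nabla A=\hat s(z)$. Let $H=\{A\ge\lambda\}$, which contains $z$, and let $x$ be the mean of $P[\,\cdot\,|H]$.

By (F2), $P[H]/e\le D(x)\le P[H]$, so Lemma A.1(ii) applies at $x$. It shows that the part of $H$ within $\|\cdot\|_x$-distance $s$ of $\partial H$ has probability at most $CsP[H]$. The distance to $\partial H$ is affine on $H$, so its value at $x$ is at least $c$. By (A.2), there is then a constant $r>0$ such that, for all $y\in\mathcal B_x(r)$,
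$$\mathcal B_y(r)\subset H\subset U_y:=\{t:f(t)\le Cf(y)e^{-c\|t-y\|_y}\}.\tag{A.4}$$
Note that $P[U_y]\le CD(y)$.

For $y\in\Omega$, let $Z(y)$ be the supremum of the squared dual norm of $\nabla A$, with respect to $\|\cdot\|_y$, over all $(A,j)$ as in (S3) whose halfspace $H$ satisfies (A.4). Set $Z(y)=0$ if there are none. Since $\int_{\mathcal B_x(r)}dP/D\ge c$, we have
$$(v'\hat s(z))^2\le C\int Z(y)\|v\|_y^2\,\mathbb I[z\in U_y]\,\frac{dP(y)}{D(y)}.$$
Integrating in $z$ gives
$$\int(v'\hat s)^2\,dP\le C\int Z(y)\|v\|_y^2\,dP(y).\tag{A.5}$$

Fix an integer $M\ge d+6$, assume that $k\ge M$, and put $\nu=ND(y)$. We claim that
$$\mathbb EZ(y)\le C_M\min\{1,(\nu/k)^M\}.\tag{A.6}$$

Use coordinates in which $y=0$ and $\|\cdot\|_y\asymp|\cdot|$. If $Z(y)>\tau^2$, with $\tau\ge1$, then some slab from (S3) lies in $U_y$ and has width at most $C/\tau$. Such a slab is contained in one of the sets
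$$\{t\in U_y:|u't-s|\le C(1+|t|)/\tau\}\qquad\text{or}\qquad\{t\in U_y:|t|\ge\tau\},$$
where $u$ ranges over a $(1/\tau)$-net of the unit sphere and $s$ over $\tau^{-1}\mathbb Z\cap[-C\tau,C\tau]$. There are at most $C\tau^{d+1}$ such sets, each with $G$-probability at most $CD(y)/\tau$.

The $M$th factorial moment gives $\mathbb P[\mathrm{Bin}(N,p)\ge h]\le(eNp/h)^M$ for $h\ge M$. So the probability that one of these sets contains at least $h$ observations is at most
$$C_M\,\tau^{d+1-M}(\nu/h)^M.\tag{A.7}$$

If $\nu\le k$, use (A.7) with $h=k$. In addition, $Z(y)>0$ forces $U_y$ to contain $k$ observations, which has probability at most $C_M(\nu/k)^M$. Integrating the tail gives (A.6).

If $\nu>k$, then $\mathcal B_y(r)$ contains at least $2c_1\nu$ observations, except on an event of probability at most $e^{-c\nu}$. Outside this event, $j>2c_1\nu$ by (S3) and (A.4), and we use (A.7) with $h=\max(k,c_1\nu)$. On this event, we use $h=k$ and take the geometric mean of (A.7) and $e^{-c\nu}$. Altogether, $\mathbb P[Z(y)>\tau^2]\le C_M\tau^{(d+1-M)/2}$, which again gives (A.6).

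With $\alpha=k/N$, (A.5) and (A.6) bound the expectation in the lemma by
$$C_M\Big\{I_\alpha(v)+\sum_{i\ge0}2^{-iM}I_{2^{-i-1}\alpha}(v)\Big\}.$$
By Lemma A.2(i), this is at most $CI_\alpha(v)$ once $M=M(d)$ is large enough. □

### A.3 Proof of Theorem 4.1

**(i)** By equivariance, assume that $\Delta=0$. Exchanging the samples changes the sign of a block estimator, so its law is symmetric. Condition on the $B$ estimators up to their signs. The origin lies outside their convex hull for at most $2\sum_{i<d}\binom{B-1}{i}$ of the $2^B$ sign patterns, since this number bounds the number of cells cut by $B$ hyperplanes through the origin (Wendel, 1962). Choose $B$ so that the ratio is at most $\eta$.

**(ii)** Let $\eta'=\eta/(2B)$. By Theorem 3.1(i) and a union bound, it suffices to show that $(\hat\Delta-\Delta)'\Lambda_N(P)(\hat\Delta-\Delta)$ is bounded, with probability at least $1-\eta'$, by a constant depending on $(d,\eta,\Gamma)$. Until Step 3, constants do not depend on $k$ or $\eta$.

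Let $\alpha=Kk/N$, $\lambda_0=\log(1/\alpha)$ and $\lambda=\lambda_0-2K-1$, with $N$ so large that $e^{-\lambda}\le1/64$. Choose coordinates in which $J_\alpha(v)=|v|^2$. By Lemma A.2, $I_{\alpha'}(v)\asymp|v|^2$ at all the levels $\alpha'\asymp\alpha$ used below.

Let $r=c_0\sqrt\alpha$. By Lemma A.2(i) and (A.3), we can take $c_0$ so small that
$$\|w\|_y\le1/32\ \text{ and }\ |\varphi(y+w)-\varphi(y)|\le1\qquad\text{if }|w|\le2\sqrt d\,r,\ \varphi(y)\le\lambda_0+4.$$
Note that $1/N\le Cr^2/k$.

Put $Z_i=Y_i-\Delta$, $w=\Delta-\delta$, and $b(y,w)=\hat\rho(y+w)-\hat\rho(y)-w'\hat s(y)\ge0$. The criterion (4.1), minus its value at $w=0$, equals
$$\frac1N\sum_ib(Z_i,w)+w'\xi,\qquad\xi=\frac1N\sum_i\{\hat s(Z_i)-\hat s(X_i)\}.\tag{A.8}$$
Let $g$ be the density of $G$, and let $h=f\min\{1,(\lambda_0+2-\varphi)_+\}$. Define
$$\bar b_N(w)=\frac1N\sum_ib(Z_i,w)\frac{h(Z_i)}{g(Z_i)},\qquad\bar b(w)=\int b(y,w)h(y)\,dy.$$
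Since $h\le\Gamma g$, (A.8) is at least $\bar b_N(w)/\Gamma-|w||\xi|$. Given the $W_i$'s, the mean of $\bar b_N(w)$ is $\bar b(w)$.

*Step 1: upper bounds.* Let $\Xi=\int|\hat s|^2\,dP$, so that $\mathbb E\Xi\le C$ by Lemma A.4. Let $|w|\le2\sqrt d\,r$. Convexity gives $b(y,w)\le w'\hat s(y+w)-w'\hat s(y)$ for almost every $y$. Moreover,
$$h(y)\le Cf(y+w),\qquad|h(z-w)-h(z)|\le C\|w\|_zf(z)\,\mathbb I[\varphi(z)\le\lambda_0+3].$$
A change of variables and the Cauchy–Schwarz inequality then yield
$$\bar b(w)\le Cr^2\sqrt\Xi,\qquad\mathrm{Var}[\bar b_N(w)\,|\,W]\le\frac{Cr^4\Xi}{k},\qquad\mathbb E[|\xi|^2\,|\,W]\le\frac{Cr^2\Xi}{k}.\tag{A.9}$$

*Step 2: curvature.* We show that there is a constant $c_2>0$ such that, for each fixed $w$ with $|w|=r$,
$$\mathbb P[\bar b(w)<c_2r^2]\le8\epsilon_k.\tag{A.10}$$

Consider a line $t\mapsto y_0+tw$ that meets $\{\varphi\le\lambda\}$, and regard all functions as functions of $t$. Let $\omega(t)=\|w\|_{y_0+tw}$. Let $\psi$ be the right derivative of $\hat\rho$ along the line. For almost every line and almost every $t$, we have $b=\int_{(t,t+1]}(t+1-s)\,d\psi(s)$. Hence
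$$\int bh\,dt\ge c\int_{\{\varphi\le\lambda_0\}}f\,d\psi.\tag{A.11}$$

Let $t_0$ be the smallest minimizer of $\varphi$ on the line. For $t>t_0$, (A.1) shows that the minimal halfspace at $t$ contains the ray $[t,\infty)$. Passing to the limit, some minimal halfspace at $t_0$ contains $[t_0,\infty)$. Likewise, some minimal halfspace at $t_0$ contains $(-\infty,t_0]$.

Let $t\ge t_0$ with $\varphi(t)\le\lambda$. Define $t^+>t$ and $t^-<t_0$ by
$$\varphi(t^+)=\varphi(t)+2K+1,\qquad\varphi(t^-)=\varphi(t_0)+2K+1.$$
Lemma A.1(ii)–(iii) gives
$$\int_t^\infty f\le\frac{Cf(t)}{\omega(t)},\qquad t^+-t\le\frac C{\omega(t)},\qquad f(t^\pm)\ge cf(t).$$
For $t^-$, we used $f(t^-)\asymp f(t_0)$ and $f(t)\le Cf(t_0)$.

Call $t$ *good* if $|\hat\rho-\varphi|\le K$ at the four points $t^-,t_0,t,t^+$. For good $t$, we have $\hat\rho(t^+)\ge\hat\rho(t)+1$ and $\hat\rho(t^-)\ge\hat\rho(t_0)+1$. Thus $\psi(t^+)\ge c_3\omega(t)$ and $\psi(t^-)<0$.

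For $\sigma>0$, let $E_\sigma$ be the set of good $t$'s with $c_3\omega(t)\ge\sigma$, and let $\tau_\sigma=\inf\{s:\psi(s)\ge\sigma\}$. If $t\in E_\sigma$, then $\tau_\sigma\in[t^-,t^+]$. By convexity of $\varphi$ and $V$, it follows that $\varphi(\tau_\sigma)\le\lambda_0$ and $f(\tau_\sigma)\ge cf(t)$. Therefore $\int_t^\infty f\le Cf(\tau_\sigma)/\sigma$. Taking the supremum over $t\in E_\sigma$ gives the same bound for $\int_{E_\sigma}f$. Consequently,
$$\int_{\rm good}\omega^2f\,dt=\frac2{c_3^2}\int_0^\infty\sigma\int_{E_\sigma}f\,dt\,d\sigma\le C\int_{\{\sigma:E_\sigma\neq\emptyset\}}f(\tau_\sigma)\,d\sigma\le C\int_{\{\varphi\le\lambda_0\}}f\,d\psi.$$

The same argument applies to the left of $t_0$. Using (A.11) and integrating over lines, we obtain
$$\bar b(w)\ge c\int_{\{\varphi\le\lambda\}}\|w\|_y^2\,\mathbb I[y\text{ good}]\,dP(y).$$
Without the indicator, the integral is of order $r^2$. The four points attached to $y$ are deterministic and lie in $R_\alpha$. By Lemma A.3, $y$ fails to be good with probability at most $4\epsilon_k$. Markov's inequality proves (A.10).

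*Step 3: conclusion.* With probability at least $1-\eta'/2$, we have $\Xi\le C/\eta'$. On this event, (A.9) gives $\bar b+c_2r^2/4\le C_1r^2$ on the cube $[-2r,2r]^d$, where $C_1$ does not depend on $k$.

Take a net of the sphere $\{|w|=r\}$ with mesh $c_2r/(4C_1)$. Its cardinality does not depend on $k$ or $N$. By (A.9), (A.10) and Chebyshev's inequality, we can now fix $k$ so that, with probability at least $1-\eta'$, the bound on $\Xi$ and the following all hold:

- $|\bar b_N-\bar b|\le c_2r^2/4$ on the net and at the vertices of the cube;
- $\bar b\ge c_2r^2$ on the net;
- $|\xi|\le c_2r/(4\Gamma)$.

The convex function $\bar b_N$ then takes values in $[0,C_1r^2]$ on the cube, so it is $C_1r$-Lipschitz on $\{|w|\le r\}$. Thus $\bar b_N\ge c_2r^2/2$ on the sphere, and (A.8) is positive there. By convexity, all its minimizers satisfy $|w|<r$, that is, $J_\alpha(w)<c_0^2Kk/N$. Since $k$ is now fixed, Theorem 3.1(i) gives the required bound. □

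### A.4 Lower bounds

**Proof of Theorem 5.1.** Assume that $\theta=0$, and write $n_l=n\pi_l$. Let $f_l$ and $\varphi_l$ refer to $P_l$. Local norms refer to the component under consideration.

*Step 1: a net of caps.* Take one index $l$ from each pair $\{l,\bar l\}$. On the level set $\{\varphi_l=\log n_l+2\}$, choose a maximal family of points $y_i$ whose balls $\mathcal B_{y_i}(r)$ are disjoint, where $r$ is a small constant. Put $\ell_i=A_{y_i}-\log n_l$. The following properties hold.

(a) $R_{1/n_l}(P_l)\subset\{\ell_i\le0\}$ and $P_l[\ell_i\ge0]\le1/n_l$. This follows from (A.1).

(b) $\bigcap_i\{\ell_i\le1\}\subset\{\varphi_l<\log n_l+2\}$. Indeed, by maximality and (A.2), any $y$ on the level set satisfies $\|y-y_i\|_{y_i}\le5r$ for some $i$. Then $\ell_i(y)>1$ by (A.3). So the convex set on the left misses the level set, while it contains the mean of $P_l$.

(c) A point $z$ with $\varphi_l(z)\le\log n_l+2$ lies in at most $C$ of the halfspaces $\{\ell_i\ge0\}$. Indeed, each corresponding $y_i$ is comparable with $z$, by Lemma A.1(iii). The disjoint balls $\mathcal B_{y_i}(r)$ then lie in $\mathcal B_z(C)$, and each has volume at least $c\mathrm{Vol}(\mathcal M_z)$.

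(d) $\sum_i(w'\nabla\ell_i)^2\le C\sum_i\|w\|^2_{y_i}\le Cw'\Lambda_{n_l}(P_l)w$. Indeed, the balls are disjoint, have probability at least $c/n_l$, and lie in $R_{c/n_l}(P_l)$, so that Lemma A.2 applies.

*Step 2: the prior.* Let $\mu$ be the law of a labeled observation $(x,l)$, with density $\pi_lf_l(x)$. It is invariant under $\sigma(x,l)=(-x,\bar l)$. Extend $\ell_i$ by $-\infty$ on the labels other than its own, and put $\lambda_i=\max(\ell_i,\ell_i\circ\sigma)$. From now on, $i$ ranges over all the nets.

For a vector $T$ of thresholds $T_i\in[0,1]$, let $S_T=\{\lambda_i\le T_i\ \forall i\}$ and $Q_T=\mu[\,\cdot\,|S_T]$. By (a), the first marginal of $Q_T$ belongs to $\mathcal Q_n^{\rm sym}(P)$. By Lemma A.2(i), $\mu[S_T]\ge c$. Give $T$ the density proportional to
$$\mu[S_T]^n\prod_i(1-T_i)^2.$$
By (a), changing one threshold changes $\mu[S_T]$ by at most $2/n$, hence changes $\mu[S_T]^n$ by a bounded factor. The conditional density of $T_i$, given the other thresholds, is thus at most $C(1-T_i)^2$. Therefore
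$$\mathbb E(1-T_i)^{-2}\le C.\tag{A.12}$$

Integrating out $T$, the labeled sample has density
$$p\ \propto\ \prod_{j=1}^n\pi_{l_j}f_{l_j}(x_j)\prod_i(1-M_i)_+^3,\qquad M_i=\max\{0,\max_j\lambda_i(x_j,l_j)\}.$$
By (b), $\sqrt p$ is compactly supported and Lipschitz in $(x_1,\dots,x_n)$.

*Step 3: the information in the mixture.* Let $\partial_j$ be the derivative in $x_j$ along $w$. The density $p$ is unchanged when $\sigma$ is applied to any single observation. So $\partial_j\sqrt p$ is odd in the $j$th observation and even in the others, and these $n$ functions are orthogonal. If $p_w$ is the density of the translated sample, it follows that
$$\int(\sqrt{p_w}-\sqrt p)^2\le\int\Big(\sum_j\partial_j\sqrt p\Big)^2=\frac14\,\mathbb E\sum_j(\partial_j\log p)^2.\tag{A.13}$$

Almost surely,
$$|\partial_j\log p|\le\|w\|_{x_j}+3\sum_i\frac{|w'\nabla\ell_i|}{1-M_i}\,\mathbb I[\lambda_i(x_j,l_j)=M_i>0].$$
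By (b) and (c), this sum has at most $C$ nonzero terms. Each $i$ contributes for at most one $j$, and $M_i\le T_i$. Hence (A.13) is at most
$$Cn\,\mathbb E\|w\|_{x_1}^2+C\sum_i(w'\nabla\ell_i)^2\,\mathbb E(1-T_i)^{-2}.$$
The first term is at most $Cw'\Lambda_n(P)w$, by (b), $\mu[S_T]\ge c$ and Lemma A.2. So is the second, by (d) and (A.12). The squared total variation distance is at most the left-hand side of (A.13), and dropping the labels cannot increase it. □

**Proof of Theorem 4.2.** Apply Theorem 5.1, with observed labels, sample size $4n$ and translation $w/2$, to the equal mixture of $P$ and its reflection about the origin. Change the sign of the observations from the reflected component. This gives two samples, from $(Q,Q)$ without translation and from $(Q-w/2,Q+w/2)$ with it. Here $Q\in\mathcal Q_{2n}(P)\subset\mathcal Q_n(P)$.

The labels are fair coin tosses, independent of $Q$. With probability at least $1/2$, both samples have size at least $n$. Conditioning on this event at most doubles the total variation distance. Keep the first $n$ observations of each sample, and use Theorem 3.1(i). □

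**Proof of Corollary 4.1.** For the upper bound, use the average of the block estimators. Apply Theorem 4.1(ii) to each translate of each $Q\in\mathcal Q_n(P)$, with $\Gamma=1$ and $\eta=1/4$. Then use Theorem 3.1(ii) and the Cauchy–Schwarz inequality.

For the lower bound, let $\Lambda=\Lambda_n(P)$, $a\neq0$ and $w=c\Lambda^{-1}a/(a'\Lambda^{-1}a)^{1/2}$. For small $c$, the distance in Theorem 4.2 is at most $1/4$. An accuracy below $a'w/2$ would force this distance to be at least $1/2$. □

**Proof of Theorem 3.1(iii).** Since $|v'\nabla V(y)|\le\|v\|_y$, we have $v'\mathcal Iv\le\lim_{\alpha\to0}I_\alpha(v)$. Lemma A.2(ii) gives the lower bound.

For the upper bound, let $C$ be the constant of Theorem 4.1 for $\Gamma=1$ and $\eta=1/4$. If $w'\Lambda_n(P)w=5C$ and $n$ is large, that theorem shows that the laws of the data under $\Delta=0$ and $\Delta=w$ are at total variation distance at least $1/2$. The square of this distance is at most $n\int(\sqrt{f(\cdot-w)}-\sqrt f)^2\le nw'\mathcal Iw/4$. Hence $\Lambda_n(P)\le5Cn\,\mathcal I$. □

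### A.5 Proof of Theorem 5.2

Case (i) follows from Theorem 4.1, applied with the reflection of $Q$ as the log-concave reference, and from Theorem 3.1(i)–(ii).

For case (ii), we first show that the clusters are the true groups with probability tending to one, uniformly in $G$. In this part only, constants may depend on $P$. Let $t_n=(\log n)^{-1/2}$, and let $G_x$ be the equal mixture of $G$ and its reflection about $x$. Then
$$\tfrac12-D(y,G_x)=\tfrac12\sup_{|u|=1}G\big[|u'(X-x)|<|u'(y-x)|\big].\tag{A.14}$$
Since halfspaces form a Vapnik–Chervonenkis class, $D(y,G_x^{(n)})-D(y,G_x)=O_{\mathbb P}(n^{-1/2})$, uniformly in $x$, $y$ and $G$.

The right-hand side of (A.14) is at least half the probability of the open ball with center $x$ and radius $|y-x|$. If $x$ and $y$ lie in the supports of different components, this is bounded away from zero for large $n$. Indeed, the supports are compact and disjoint, and $Q\to P$ in total variation, uniformly over $\mathcal Q_n^{\rm sym}(P)$. So, with probability tending to one, different groups are never joined.

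The right-hand side of (A.14) is also at most $C|y-x|$, because $G$ has bounded density and bounded support. So observations at distance at most $ct_n$ are joined, with probability tending to one.

Let $q$ be the density of a component of $Q$. It is at least $c$ on a fixed ball with center $z_0$ and radius $r_0$. With probability tending to one, all observations of this group lie in the convex set $L=\{q\ge1/(n\log n)\}$. Let $s=c't_n$, with $c'$ small, and let $L'=(1-s)L+sz_0$. By log-concavity, $q\ge c(n\log n)^{-(1-s)}$ within distance $sr_0$ of $L'$.

Take a grid of cubes with diameter $sr_0$. Each of the $O(s^{-d})$ cubes that meet $L'$ has expected count at least $cs^dn^s/\log n$, which grows faster than any power of $\log n$. So all these cubes are occupied, with probability tending to one. Since $L'$ is connected and $L$ lies within distance $Cs$ of $L'$, the group is connected.

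The pairing is also correct with probability tending to one, by Chebyshev's inequality and the separation of the supports. The local region therefore coincides, with probability tending to one, with the one computed from the true labels.

Given these labels, the groups are independent random samples. Their laws are within a factor $\Gamma^2$ of the components of $Q$, and paired laws are reflections of each other about $\theta$. With probability tending to one, group $l$ has size at least $c(d,\Gamma)n\pi_l$. By Theorems 4.1 and 3.1(i)–(ii), except with probability $\eta/2$, the region of each pair $\{l,\bar l\}$ contains $\theta$ and lies in
$$\{x:(x-\theta)'\Lambda_{n\pi_l}(P_l)(x-\theta)\le C(d,m,\eta,\Gamma)\}.$$
Reflection leaves depth information unchanged. Summing over $l$ completes the proof. □

### A.6 The examples of Section 2

Constants now depend on the example, and we use $v'\Lambda_nv\asymp nI_{1/n}(v)$.

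For the density proportional to $(1-|y|^2)^\gamma$, put $t=1-|y|$. The set $\mathcal M_y$ has radial width of order $t$ and tangential widths of order $\sqrt t$. By Lemma A.1(i), $D(y)\asymp t^{\gamma+(d+1)/2}$. By rotational symmetry, $\Lambda_n$ is a multiple of the identity. This multiple is of order $n\int_{s_n}^1t^{\gamma-2}\,dt$, where $s_n=n^{-2/(2\gamma+d+1)}$. This gives the three rates.

For the uniform distribution on a convex body, let $t$ be the distance from $y$ to the boundary. Then $D(y)\le Ct$ and $\|v\|_y\le|v|/t$, so that $I_{1/n}(v)\le Cn|v|^2$. Near the middle of a facet with unit normal $u$, we have $D(y)\asymp t$ and $\|v\|_y\ge|u'v|/t$, so that $I_{1/n}(v)\ge cn(u'v)^2$. For a polytope, the facet normals span $\mathbb R^d$, which gives the rate $1/n$.

In Section 2.2, the same argument gives $I_{1/n}(e_1)\asymp n$ for each component. With $t=1-|y|$, we have $\|e_2\|_y\le1/t$ and $D(y)\le Ct^{3/2}$. Both bounds are of the right order near any closed subarc that avoids the corners and the horizontal axis. Hence $I_{1/n}(e_2)\asymp n^{2/3}$. The off-diagonal entry vanishes by symmetry, so that $\Lambda_n\asymp\mathrm{diag}(n^2,n^{5/3})$.
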